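# Linear Dynamic Systems Constrained to Crossing Destinations: Singular Limits of Doob's $h$-Transform

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tangential arrival at one of several boundaries can be modeled by multiplying their equations and requiring the product and its first $k\ge1$ time derivatives to vanish at the terminal time. Existing theory covers this constraint when the boundaries are disjoint. This paper determines the constrained system when they cross, for nondegenerate linear time-varying Gaussian systems and compact, smooth, transversal boundaries. Let $r\ge2$ be the largest number of boundaries through one point. As the tolerance on the constraint vanishes, the path measures and injected drifts converge to those of an explicit Doob $h$-transform. The limit process arrives almost surely at an $r$-fold crossing, and its order of contact with each of the $r$ boundaries is exactly $1+\lfloor 2k/(r+1)\rfloor$. The exact power-law exponent of the probability of meeting the tolerance is also obtained. If a prescribed destination distribution shrinks instead, the order of contact is the largest $q$ with $rq(q-1)\le k(k+1)$. This second result assumes $k=1$ or $k(k+1)\ge2r$, which always holds in two and three dimensions. The two limits, which agree for regular constraints, are therefore mutually singular for all large $k$.

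**Index Terms**—Destination constraints, Doob's $h$-transform, singular conditioning, jet schemes, real log canonical threshold.

## I. Introduction

Destination information can be built into a motion model by conditioning an unconstrained system on its terminal state. In discrete time, this leads to conditionally Markov sequences [2] and linear destination-constrained systems [3]. In continuous time, it leads to Doob's $h$-transform [4], which also allows the law of a functional to be prescribed [5]. Simulation methods are available for linear terminal observations [6] and for a terminal bearing [7].

Hu, Guo, Tang, Rong, and Li [1] treat a nonlinear constraint $H(X_T)=b$ whose gradient has full rank. They construct the constrained system and show, under regularity conditions, that all destination distributions shrinking to $b$ recover its drift. One of their examples requires tangential arrival at either of two disjoint ellipses $E_1=0$ and $E_2=0$. It is encoded by setting $E_1E_2$ and its time derivative to zero.

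This paper asks what that model does when the destinations cross. The gradient then loses rank, and the constraint set acquires new components above the crossings. It is not evident where the process arrives, whether it still arrives tangentially, or whether the answer depends on how the constraint is approached.

General results on singular conditioning come from Laplace asymptotics. Minimum sets that are smooth or stratified are studied in [8], [9]. For analytic potentials, resolution of singularities yields a decay exponent, called the real log canonical threshold, and a limit measure on the most singular stratum [10], [11]. Identifying these objects is a separate problem for each family of singularities. Products of matrices are a well-studied case [12], [13].

The singularity arising here is a product of truncated power series. Its zero set is the jet scheme of a normal crossing divisor. Goward and Smith [14] found the components of this scheme, and Yuen [15] found their multiplicities. Its complex log canonical threshold governs the growth of iterated jet schemes, a subject surveyed in [16]. To our knowledge, neither its real threshold nor the associated limit measure has been determined. With one exception, that measure turns out to live on a set of smaller dimension than every component.

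We avoid resolution of singularities by using symmetry. The constraint is covariant under multiplication of the boundary equations and under reparametrization of time. These operations leave only finitely many types of limit, and a volume estimate selects one. The principle of identifying a leading coefficient with a relatively invariant measure on an orbit comes from the theory of prehomogeneous vector spaces [17], [18].

For the systems and destinations of Assumptions 1 and 2 below, the contributions are the following.

1. For every $k\ge1$ and $r\ge2$, we find the exact decay exponent and the limit system under a vanishing tolerance. The limit does not depend on the tolerance kernel.
2. For $k=1$ or $k(k+1)\ge2r$, we find the limit under a shrinking destination distribution, up to the ratio of two constants that depend only on $k$ and $r$.
3. We show that the limit is no longer unique. For two crossing ellipses it depends on the shrinking distribution. For large $k$, the two relaxations give different orders of contact.

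Section II collects the prerequisites, and Section III formulates the problem. Section IV derives the limit systems. Section V gives examples, and Section VI concludes.

*Notations:* We write $\Delta(j)\triangleq j(j+1)/2$, $x_+\triangleq\max(x,0)$, and $m(\varphi)\triangleq\int\varphi\,dm$. A function is *rapidly decreasing* if its product with every polynomial is bounded. A measure is *tempered* if the centered ball of radius $R\ge1$ has mass at most $CR^L$ for some $C,L$. We write $m_\epsilon\Rightarrow m$ if $m_\epsilon\to m$ vaguely as $\epsilon\downarrow0$ and $C,L$ can be chosen uniformly for small $\epsilon$. In that case, $m_\epsilon(\varphi)\to m(\varphi)$ for every rapidly decreasing Borel function $\varphi$ that is continuous $m$-almost everywhere.

## II. Preliminaries

### A. Linear Systems and Doob's $h$-Transform

Let $\mathbb P$ be the path measure of
$$dX_t=F(t)X_t\,dt+G(t)\,dW_t,\qquad X_0=x_0\in\mathbb R^n,\quad t\in[0,T],$$
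where $F$ and $G$ are continuous. Let $\Phi$ be the transition matrix of $F$.

**Assumption 1 (Nondegeneracy).** For $0\le s<t\le T$,
$$\Sigma(s,t)\triangleq\int_s^t\Phi(t,v)G(v)G(v)^\top\Phi(t,v)^\top dv\succ0.$$

Let $p_{t,T}(\cdot|x)$ be the density of $\mathcal N(\Phi(T,t)x,\Sigma(t,T))$, and put $p\triangleq p_{0,T}(\cdot|x_0)$. For a terminal law $\eta$, define
$$\mathbb Q[\eta]\triangleq\int\mathbb P(\cdot|X_T=\xi)\,\eta(d\xi),\qquad h[\eta](t,x)\triangleq\int\frac{p_{t,T}(\xi|x)}{p(\xi)}\,\eta(d\xi).$$
The injected drift is $u[\eta]\triangleq GG^\top\nabla_x\ln h[\eta]$.

On paths up to time $t<T$, the density of $\mathbb Q[\eta]$ with respect to $\mathbb P$ is $h[\eta](t,X_t)$. If $\eta=p\mu$ with $\mu$ tempered, then $h[\eta]$ is positive and $C^{1,2}$ on $[0,T)\times\mathbb R^n$. Doob's $h$-transform [1], [4] then gives, with a Brownian motion $\widetilde W$,
$$dX_t=\big[F(t)X_t+u[\eta](t,X_t)\big]dt+G(t)\,d\widetilde W_t,\qquad t<T.\tag{1}$$

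**Remark 1 (Convergence of Systems).** If $\eta_\epsilon\to\eta$ weakly, then $\mathbb Q[\eta_\epsilon]\to\mathbb Q[\eta]$ weakly on $C([0,T],\mathbb R^n)$. Indeed, the Gaussian path is a linear function of $X_T$ plus an independent continuous process.

Moreover, $u[\eta_\epsilon]\to u[\eta]$ pointwise on $(0,T)\times\mathbb R^n$. For $t>0$ we have $\Sigma(t,T)\prec\Sigma(0,T)$, so $p_{t,T}(\xi|x)/p(\xi)$ and its $x$-gradient are bounded and continuous in $\xi$. When both convergences hold, we say that the *systems converge*.

### B. Two Classical Facts

**Fact 1 (Semialgebraic Volumes).** Let $V\subset(0,1)\times\mathbb R^N$ be semialgebraic, with fibers $V_\epsilon$ of finite volume. Then either $\operatorname{vol}V_\epsilon=0$ for all small $\epsilon$, or $\operatorname{vol}V_\epsilon\sim C\epsilon^\alpha|\ln\epsilon|^\nu$ with $C>0$, $\alpha$ rational, and $\nu$ a nonnegative integer.

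This is the one-parameter case of [19], which expresses the volume as a polynomial in globally subanalytic functions and their logarithms. Such functions have convergent Puiseux expansions at $0$.

**Fact 2 (Relatively Invariant Measures [20]).** Let a Lie group act smoothly and transitively on a manifold, and let $\chi$ be a continuous positive character. Any two nonzero Radon measures satisfying $m(\gamma B)=\chi(\gamma)m(B)$ for all $\gamma$ and all Borel sets $B$ are proportional.

## III. Problem Formulation

Fix $k\ge1$. The state $\xi\in\mathbb R^n$ contains blocks $\xi_0,\dots,\xi_k\in\mathbb R^d$, representing the position and its first $k$ derivatives. It may contain other components. For smooth $f:\mathbb R^d\to\mathbb R$, let
$$f^{[j]}(\xi)\triangleq\frac1{j!}\frac{d^j}{d\tau^j}f\Big(\sum_{l=0}^k\frac{\xi_l\tau^l}{l!}\Big)\Big|_{\tau=0},\qquad0\le j\le k.$$

The destinations are $D_i=\{E_i=0\}\subset\mathbb R^d$, $i=1,\dots,N$. The *order of contact* of $\xi$ with $D_i$ is the least $j$ with $E_i^{[j]}(\xi)\ne0$, or $k+1$ if there is none. Order one means transversal arrival, and order at least two means zero normal velocity.

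Put $E\triangleq E_1\cdots E_N$. The destination constraint is
$$Y\triangleq H(X_T)=0,\qquad H\triangleq\big(E^{[0]},\dots,E^{[k]}\big)^\top.\tag{2}$$
For $k=1$ and $N=2$, this is the constraint of [1, Section VI-B].

**Assumption 2 (Transversal Crossings).** The functions $E_i$ are $C^\infty$, and $\{|E|\le\delta\}$ is compact for some $\delta>0$. At every point, the gradients of the vanishing $E_i$ are linearly independent. The largest number $r$ of destinations through one point is at least two.

At a crossing, $\nabla E=0$, so the rank assumption of [1] fails. We therefore approach (2) through the two relaxations used in [1].

*1) Tolerance:* Let $K\ge0$ be an even kernel on $\mathbb R^{k+1}$. It is either the indicator of the unit ball of a norm, or continuous and rapidly decreasing with $K(0)>0$. Define
$$\frac{d\mathbb Q^\epsilon}{d\mathbb P}\triangleq\frac{K(Y/\epsilon)}{\mathbb E^{\mathbb P}[K(Y/\epsilon)]}.$$
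This covers conditioning on $\|Y\|\le\epsilon$ and the Gaussian weights in the Monte Carlo algorithm of [1].

*2) Prescribed Distribution:* Let $\pi$ be a compactly supported probability density on $\mathbb R^{k+1}$. Define
$$\mathbb Q^{\pi,\epsilon}\triangleq\int\mathbb P(\cdot|Y=\epsilon y)\,\pi(y)\,dy.$$
The map $H$ is a submersion wherever $\nabla E(\xi_0)\ne0$. By Assumption 2, $Y$ therefore has a positive density near the origin, and $\mathbb Q^{\pi,\epsilon}$ is well defined for small $\epsilon$.

Both measures have the form $\mathbb Q[\eta_\epsilon]$. The objective is to determine their limits as $\epsilon\downarrow0$.

## IV. Limit Systems for Crossing Destinations

### A. Exponents and Terminal Measures

For $\lambda>0$, let $\Psi(\lambda)\triangleq\sum_{l\ge1}(\lambda-l)_+$. For every integer $j\ge0$,
$$\Delta(j)-\lambda j=\sum_{l=1}^j(l-\lambda)\ge-\Psi(\lambda),\tag{3}$$
with equality if and only if $\lambda-1\le j\le\lambda$.

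Both $\Psi(\lambda)$ and $\Psi(\lambda)/\lambda$ vanish on $(0,1]$ and increase strictly to infinity on $[1,\infty)$. Hence the equations
$$(r+1)\Psi(\lambda_r)=k\lambda_r,\qquad r\Psi(\lambda_r')=\Delta(k)\tag{4}$$
have unique solutions greater than one. Both solutions equal $k+1$ at $r=1$ and decrease strictly in $r$.

Since $\Psi(\lambda)=q\lambda-\Delta(q)$ on $[q,q+1]$, we have
$$q_r\triangleq\lfloor\lambda_r\rfloor=1+\Big\lfloor\frac{2k}{r+1}\Big\rfloor,\qquad\lambda_r=\frac{(r+1)\Delta(q_r)}{(r+1)q_r-k},\tag{5}$$
$$q_r'\triangleq\lfloor\lambda_r'\rfloor=\max\{q\in\mathbb N:rq(q-1)\le k(k+1)\},\qquad\lambda_r'=\frac{r\Delta(q_r')+\Delta(k)}{rq_r'}.\tag{6}$$
In particular, $1\le q_r,q_r'\le k$ for $r\ge2$. For prescribed distributions we will assume
$$k=1\quad\text{or}\quad k(k+1)\ge2r.\tag{7}$$
Since $r\le d$, this is automatic when $d\le3$.

For $1<\lambda<k+1$ and $q=\lfloor\lambda\rfloor$, define
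$$\mu_\lambda(d\xi)\triangleq\sum_{|I|=r}|E_{I^c}(\xi_0)|^{-\lambda}\prod_{i\in I}\Big(\big|E_i^{[q]}(\xi)\big|^{q-\lambda}\prod_{j<q}\delta\big(E_i^{[j]}(\xi)\big)\Big)d\xi,\tag{8}$$
where $I\subset\{1,\dots,N\}$ and $E_{I^c}\triangleq\prod_{i\notin I}E_i$. The product of delta functions denotes the coarea measure of their arguments, whose gradients are independent by Assumption 2. On the $I$th term, define the sign
$$\kappa(\xi)\triangleq\operatorname{sgn}\Big(E_{I^c}(\xi_0)\prod_{i\in I}E_i^{[q]}(\xi)\Big).$$

### B. The Local Model

Let $\mathcal A\triangleq\mathbb R[\tau]/(\tau^{k+1})$, identified with $\mathbb R^{k+1}$ through coefficients. Its group of units is $\mathcal A^\times=\{y:y_0\ne0\}$. The index of the first nonzero coefficient is denoted by $\operatorname{ord}$. For $z\in\mathcal A^r$, write $z_i=\sum_jz_{i,j}\tau^j$ and $\Pi(z)\triangleq z_1\cdots z_r$.

Let $m_\epsilon$ be the image of Lebesgue measure under $z\mapsto(z,\Pi(z)/\epsilon)$. For $y\in\mathcal A^\times$, define a measure on the fiber $\{\Pi=y\}$ by
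$$\sigma_y(\varphi)\triangleq\int\varphi\Big(\frac y{z_2\cdots z_r},z_2,\dots,z_r\Big)\frac{dz_2\cdots dz_r}{|z_{2,0}\cdots z_{r,0}|^{k+1}}.$$
Multiplication by a unit $w$ has determinant $w_0^{k+1}$. Thus, with $\Lambda_yz\triangleq(yz_1,z_2,\dots,z_r)$,
$$m_\epsilon(\varphi)=\epsilon^{k+1}\int\sigma_{\epsilon y}\big(\varphi(\cdot,y)\big)dy,\qquad\sigma_{\epsilon y}=(\Lambda_y)_*\sigma_\epsilon.\tag{9}$$

For $a\in\{0,\dots,k\}^r$ and $0\le b\le k$, define the stratum
$$\mathcal S(a,b)\triangleq\{(z,y):\operatorname{ord}z_i=a_i\text{ for all }i,\ \operatorname{ord}y=k-b\}.$$
It is open in a linear subspace. Its components are labeled by the signs of the $r+1$ leading coefficients.

The next three lemmas hold for $r\ge2$. Their proofs are given in Appendices A–C.

**Lemma 1 (Existence of Scaling Limits).** There are normalizations $L_\epsilon=\epsilon^\alpha|\ln\epsilon|^\nu$ and $L'_\epsilon=\epsilon^{\alpha'}|\ln\epsilon|^{\nu'}$, and nonzero measures $m$ and $\sigma$, such that
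$$m_\epsilon/L_\epsilon\Rightarrow m,\qquad\epsilon^{k+1}\sigma_\epsilon/L'_\epsilon\Rightarrow\sigma.$$

**Lemma 2 (Rigidity of Scaling Limits).** Let $U$ be $\mathcal A^r\times\mathcal A$ or $\mathcal A^r\times\mathcal A^\times$. Suppose that $m_\epsilon/(\epsilon^\alpha|\ln\epsilon|^\nu)$ converges vaguely on $U$ to a nonzero Radon measure $m$, with $\alpha<k+1$. Then $\alpha>0$, and $m$ is carried by the strata $\mathcal S(a,b)$. Every stratum of positive mass has the following properties.

1. On this stratum, $m=C_\pm\,\omega$. Here $C_\pm\ge0$ are constants, the subscript is the product of the $r+1$ leading signs, and
$$\omega\triangleq|y_{k-b}|^{\alpha-b-1}\prod_i|z_{i,a_i}|^{a_i-\alpha}\cdot\text{Lebesgue measure on }\mathcal S(a,b).$$
2. The exponent satisfies
$$\Theta\triangleq k\alpha+\big(\Delta(b)-\alpha b\big)+\sum_i\big(\Delta(a_i)-\alpha a_i\big)=0.\tag{10}$$
3. Every $a_i>\alpha-1$. If $U=\mathcal A^r\times\mathcal A$, then also $b<\alpha$.

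**Lemma 3 (Lower Bounds on the Mass).** There are $c>0$ and a compact set $B\subset\mathcal A^r\times\mathcal A$ such that $m_\epsilon(B)\ge c\epsilon^{\lambda_r}$ for small $\epsilon$. Under (7), the same holds with $\lambda_r'$ in place of $\lambda_r$ for a compact set $B\subset\mathcal A^r\times\mathcal A^\times$.

Together, these lemmas identify the local limits. For $q=\lfloor\lambda\rfloor\le k$, let
$$\theta_\lambda(dz)\triangleq\prod_{i=1}^r\Big(|z_{i,q}|^{q-\lambda}\prod_{j<q}\delta(z_{i,j})\Big)dz.$$

**Proposition 1 (Products of Truncated Series).** Let $k\ge1$ and $r\ge2$, and use the normalizations of Lemma 1.

1) We have $\alpha=\lambda_r$. There is $C_K\in(0,\infty)$ such that, for every continuous rapidly decreasing $\varphi$,
$$\frac1{L_\epsilon}\int\varphi(z)K\big(\Pi(z)/\epsilon\big)dz\to C_K\,\theta_{\lambda_r}(\varphi).\tag{11}$$

2) Under (7), we have $\alpha'=\lambda_r'$. There are $C_\pm\ge0$, not both zero, such that for every $y\in\mathcal A^\times$, with $q=q_r'$,
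$$\frac{\epsilon^{k+1}\sigma_{\epsilon y}}{L'_\epsilon}\Rightarrow|y_0|^{\lambda_r'-k-1}\,C_{\operatorname{sgn}(y_0z_{1,q}\cdots z_{r,q})}\,\theta_{\lambda_r'}.\tag{12}$$

*Proof:* 1) Lemma 3 gives $\alpha\le\lambda_r<k+1$, so Lemma 2 applies. On any stratum of positive mass, (3) and (10) give
$$0=\Theta\ge k\alpha-(r+1)\Psi(\alpha).$$
By (4), $\alpha\ge\lambda_r$. Thus $\alpha=\lambda_r$, and equality holds in (3) for $b$ and for every $a_i$.

Part 3 of Lemma 2 now forces $a_i=\lfloor\lambda_r\rfloor$ and $b=\lceil\lambda_r\rceil-1$. Hence $m$ is carried by a single stratum, where it equals $C_\pm\omega$.

The function $\varphi(z)K(y)$ is rapidly decreasing and continuous $m$-almost everywhere. Since $K$ is even, integration in $y$ gives (11) with
$$C_K=(C_++C_-)\int_{y\in\tau^{k-b}\mathcal A,\ y_{k-b}>0}K(y)\,y_{k-b}^{\lambda_r-b-1}\,dy\in(0,\infty).$$

2) Let $U=\mathcal A^r\times\mathcal A^\times$ and $\varphi\in C_c(U)$. By (9), $m_\epsilon(\varphi)=\epsilon^{k+1}\sigma_\epsilon(\bar\varphi)$, where $\bar\varphi(z)=\int\varphi(\Lambda_yz,y)\,dy$ is continuous and compactly supported. Therefore $m_\epsilon/L'_\epsilon$ converges vaguely on $U$ to the nonzero measure $((\Lambda_y)_*\sigma)(dz)\,dy$.

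Lemma 3 gives $\alpha'\le\lambda_r'<k+1$. Every stratum in $U$ has $b=k$, so Lemma 2 and (3) give
$$0\ge\Delta(k)-r\Psi(\alpha').$$
As before, $\alpha'=\lambda_r'$ and every $a_i=q_r'$.

Part 1 of Lemma 2 identifies $(\Lambda_y)_*\sigma$ with the right-hand side of (12) for almost every $y$. Both are vaguely continuous in $y\in\mathcal A^\times$, so they agree for every unit $y$. Equation (9) and Lemma 1 now give (12). ∎

### C. Vanishing Tolerance Case

**Theorem 1 (Limit System Under a Vanishing Tolerance).** Let Assumptions 1 and 2 hold, and let $\lambda=\lambda_r$ be given by (5).

1) There are $C>0$ and an integer $\nu=\nu(k,r)\ge0$ such that
$$\mathbb E^{\mathbb P}[K(Y/\epsilon)]\sim C\epsilon^{\lambda}|\ln\epsilon|^\nu.$$

2) For every kernel $K$ allowed in Section III, the systems $\mathbb Q^\epsilon$ converge to $\mathbb Q[\eta^\circ]$, where $\eta^\circ\propto p\,\mu_\lambda$. The limit obeys (1) with injected drift $GG^\top\nabla_x\ln h^\circ$, where
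$$h^\circ(t,x)=\int p_{t,T}(\xi|x)\,\mu_\lambda(d\xi).$$

3) Under the limit, the terminal position lies almost surely on $r$ destinations. Its order of contact with each of them is exactly $1+\lfloor2k/(r+1)\rfloor$.

*Proof:* Consider a point lying on exactly the destinations indexed by $I=\{i_1,\dots,i_\ell\}$, where $1\le\ell\le r$. By Assumption 2, the functions
$$\psi_1=E_{I^c}E_{i_1},\qquad\psi_2=E_{i_2},\quad\dots,\quad\psi_\ell=E_{i_\ell}$$
extend to a chart $\psi=(\psi_1,\dots,\psi_d)$ on a neighborhood $V$ where $E_{I^c}\ne0$.

Replace $\xi_0,\dots,\xi_k$ by $z_i=\sum_j\psi_i^{[j]}(\xi)\tau^j$, $i=1,\dots,d$, and keep the other state components. This is a diffeomorphism from $V\times\mathbb R^{n-d}$ onto $\psi(V)\times\mathbb R^{n-d}$. Both it and its inverse are polynomial in the non-position variables. Its absolute Jacobian is a constant times $|\det\nabla\psi(\xi_0)|^{k+1}$. By the product rule, in these coordinates
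$$H=z_1\cdots z_\ell\quad\text{in }\mathcal A.$$

Cover $\{E=0\}$ by finitely many such charts. Choose smooth cutoffs $\chi_l(\xi_0)\ge0$, compactly supported in the charts, whose sum is one near $\{E=0\}$.

Let $\varphi$ be continuous and rapidly decreasing on $\mathbb R^n$. Express $\chi_l\varphi\,d\xi$ in the $l$th chart, and integrate out all variables except $z_1,\dots,z_{\ell}$. The resulting density $\varphi_l$ is continuous and rapidly decreasing on $\mathcal A^{\ell}$. Since $|E|$ is bounded below where $\sum_l\chi_l\ne1$, for every $L$ we have
$$\int\varphi\,K(H/\epsilon)\,d\xi=\sum_l\int\varphi_l(z)K\big(\Pi(z)/\epsilon\big)dz+O(\epsilon^L).$$

A chart with $\ell=1$ contributes $O(\epsilon^{k+1})$. A chart with $2\le\ell<r$ contributes $O(\epsilon^{\lambda_\ell}|\ln\epsilon|^{\nu(k,\ell)})$ by (11). Both are $o(L_\epsilon)$ because $\lambda_\ell>\lambda_r$.

In a chart with $\ell=r$, the series $z_1$ is the series of $E_{i_1}$ multiplied by a unit with constant term $E_{I^c}(\xi_0)$. The $q_r$ delta functions in $z_1$ therefore contribute the factor $|E_{I^c}|^{-q_r}$. The weight $|z_{1,q_r}|^{q_r-\lambda}$ contributes $|E_{I^c}|^{q_r-\lambda}$. Their product is the factor in (8), so (11) yields
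$$\frac1{L_\epsilon}\int\varphi\,K(H/\epsilon)\,d\xi\to C_K\,\mu_\lambda(\varphi).\tag{13}$$
The same coordinates show that $\mu_\lambda$ is nonzero and tempered, since $-1<q_r-\lambda\le0$.

Taking $\varphi=p$ in (13) proves the first statement. Taking $\varphi=fp$, with $f$ bounded and continuous, shows that the terminal laws converge weakly to $\eta^\circ$. Remark 1 then proves the second. The third holds because each set $\{z_{i,q_r}=0\}$ is $\theta_\lambda$-null. ∎

**Remark 2 (Excess Contact).** The constraint (2) requires only that the orders of contact sum to at least $k+1$. At a generic point of each component of the constraint set, the sum is exactly $k+1$ [14]. In the limit system the sum is $rq_r\ge r(2k+1)/(r+1)$. This exceeds $k+1$ unless $(k,r)=(1,2)$, so the process satisfies terminal conditions that were never imposed.

### D. Shrinking Distribution Case

**Theorem 2 (Limit System Under a Shrinking Distribution).** Let Assumptions 1 and 2 and condition (7) hold. With the constants $C_\pm=C_\pm(k,r)$ of (12), define probability measures and weights by
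$$\eta^\pm(d\xi)\propto C_{\pm\kappa(\xi)}\,p(\xi)\,\mu_{\lambda_r'}(d\xi),\qquad\pi_\pm\triangleq\int_{\pm y_0>0}\pi(y)\,dy.$$
Then the systems $\mathbb Q^{\pi,\epsilon}$ converge to $\mathbb Q[\pi_+\eta^++\pi_-\eta^-]$, which obeys (1). Under the limit, the terminal position lies almost surely on $r$ destinations, with order of contact exactly $q_r'$ with each.

*Proof:* Use the charts from the proof of Theorem 1. Both values of $\kappa$ occur on sets of positive $\mu_{\lambda_r'}$-measure, and $C_++C_->0$. Hence $\eta^\pm$ are well defined.

Let $f$ be bounded and continuous. The fiber measures disintegrate Lebesgue measure by (9). Thus, for small $\epsilon$,
$$\mathbb E^{\mathbb Q^{\pi,\epsilon}}[f(X_T)]=\int\frac{\sum_l\sigma_{\epsilon y}\big((fp)_l\big)}{\sum_l\sigma_{\epsilon y}(p_l)}\,\pi(y)\,dy.\tag{14}$$
In each chart, $\sigma_y$ is the fiber measure for the corresponding number $\ell$ of factors. For $\ell=1$, it is the point mass at $y$.

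Fix $y$ with $y_0\ne0$, and multiply the numerator and denominator by $\epsilon^{k+1}/L'_\epsilon$. Condition (7) also holds for every $\ell<r$, and $\lambda'_\ell>\lambda'_r$. By (12), and directly when $\ell=1$, the charts with $\ell<r$ contribute nothing to the limit.

In the remaining charts, $\operatorname{sgn}\prod_iz_{i,q_r'}=\kappa$. Therefore (12) shows that the ratio in (14) converges to $\eta^{\operatorname{sgn}y_0}(f)$. The ratio is bounded by $\sup|f|$, so dominated convergence and Remark 1 prove convergence of the systems. The statement on contact follows as in Theorem 1. ∎

**Corollary 1 (Dependence on the Relaxation).** Let Assumptions 1 and 2 hold.

1) If $k=1$ and $r=2$, then $\eta^\pm$ is $\eta^\circ$ conditioned on $\kappa=\mp1$. Different values of $\pi_+$ therefore give different limit systems.

2) For fixed $r$ and all sufficiently large $k$, the limits in Theorems 1 and 2 are mutually singular, for every $K$ and $\pi$.

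*Proof:* 1) Here $\lambda_2=\lambda_2'=3/2$. On the support of $\sigma_\epsilon$ we have $z_{1,0}z_{2,0}=\epsilon$ and $z_{1,0}z_{2,1}=-z_{1,1}z_{2,0}$. Hence
$$\epsilon z_{1,1}z_{2,1}=-(z_{1,1}z_{2,0})^2\le0.$$
Taking $y=1$ in (12) gives $C_+=0$.

2) As $k\to\infty$, condition (7) eventually holds, $q_r\sim2k/(r+1)$, and $q_r'\sim k/\sqrt r$. Since $2\sqrt r<r+1$, the two orders of contact eventually differ. ∎

## V. Examples

### A. Two Crossing Ellipses

Take the planar nearly constant velocity model of [1] with $k=1$. Let the two ellipses cross transversally in a finite set $\mathcal C$. By Theorem 1, $\lambda_2=3/2$ and
$$h^\circ(t,x)=\sum_{c\in\mathcal C}\frac1{\big|\det[\nabla E_1(c),\nabla E_2(c)]\big|}\int_{\mathbb R^2}\frac{p_{t,T}\big((c,v)|x\big)\,dv}{\sqrt{|\nabla E_1(c)^\top v|\,|\nabla E_2(c)^\top v|}}.$$
The vehicle ends at a crossing, however far the crossings are from its predicted position. Its terminal velocity is almost surely tangent to neither ellipse.

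If tangential arrival is intended, the weight $K(H/\epsilon)$ can be replaced by $K(H_1/\epsilon)+K(H_2/\epsilon)$, where $H_i=(E_i^{[0]},E_i^{[1]})^\top$. Each $H_i$ is a regular constraint, so the limit is then a mixture of the two single-ellipse systems of [1].

### B. Higher-Order Arrival

For the nearly constant acceleration model with $k=2$ and the same ellipses, $q_2=2$. The terminal velocity is then tangent to both ellipses, so the vehicle comes to rest at a crossing. Its terminal acceleration $a$ is reweighted by $|\nabla E_1^\top a|^{-1/4}|\nabla E_2^\top a|^{-1/4}$.

Table I lists further values from (5) and (6). The exponents first differ at $k=4$, and the orders of contact first differ at $k=13$.

**Table I. Exponents and orders of contact for $r=2$**

| $k$ | 1 | 2 | 3 | 4 | 5 | 13 |
|---|---|---|---|---|---|---|
| Tolerance: $\lambda_2$ | 3/2 | 9/4 | 3 | 18/5 | 30/7 | 135/14 |
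| Tolerance: $q_2$ | 1 | 2 | 3 | 3 | 4 | 9 |
| Distribution: $\lambda_2'$ | 3/2 | 9/4 | 3 | 11/3 | 35/8 | 201/20 |
| Distribution: $q_2'$ | 1 | 2 | 3 | 3 | 4 | 10 |

## VI. Conclusion

For nondegenerate linear Gaussian systems, the product encoding of transversally crossing destinations has been shown to send the process to the crossings of highest multiplicity. Under a vanishing tolerance, the decay exponent, order of contact, and transformation function have been determined for all $k\ge1$ and $r\ge2$. Under (7), shrinking destination distributions lead to a second family of limits, with a different order of contact for large $k$.

Three points remain open. We have not evaluated the logarithmic power $\nu$, which cancels from the limit system. We have evaluated the ratio $C_+:C_-$ in Theorem 2 only for $(k,r)=(1,2)$. Finally, Theorem 2 does not cover $k\ge2$ with $2r>k(k+1)$, a case that requires at least four position dimensions.

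## Appendix A: Proof of Lemma 1

For a bounded box $B$, the mass $m_\epsilon(B)$ is the volume of a fiber of a semialgebraic family. The same holds for $\sigma_\epsilon(B)$, viewed as the volume under the graph of its integrand. This volume is finite, because $\prod_iz_{i,0}=\epsilon$ keeps every $|z_{i,0}|$ away from zero on $B$. Thus Fact 1 applies to both masses.

Let $B_1$ be the closed unit ball of the maximum norm in the relevant space. For $\epsilon<1$, both $m_\epsilon(B_1)$ and $\sigma_\epsilon(B_1)$ are positive. Choose $L_\epsilon$ and $L'_\epsilon$ so that $m_\epsilon(B_1)/L_\epsilon$ and $\epsilon^{k+1}\sigma_\epsilon(B_1)/L'_\epsilon$ have finite positive limits.

For $R\ge1$, the substitution $z\mapsto Rz$ gives
$$m_\epsilon(RB_1)\le R^{r(k+1)}m_\epsilon(B_1),\qquad\sigma_\epsilon(RB_1)=\sigma_{\epsilon/R^r}(B_1).$$
By the asymptotic form of $\sigma_\epsilon(B_1)$, the last quantity is at most $CR^L\sigma_\epsilon(B_1)$ for small $\epsilon$. Both normalized families are therefore uniformly tempered.

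The normalized mass of every bounded box is bounded, so by Fact 1 it has a finite limit. Uniform approximation by step functions gives convergence on $C_c$. The Riesz representation theorem supplies the limit measures. They are nonzero, as one sees by testing against a function that dominates $\mathbf 1_{B_1}$. ∎

## Appendix B: Proof of Lemma 2

On a fixed compact set, $\Pi(z)=\epsilon y$ forces $\min_i|z_{i,0}|=O(\epsilon^{1/r})$. Its $m_\epsilon$-mass is thus $O(\epsilon^{1/r})$, so $\alpha>0$. The same equation shows that $m$ is carried by $\{\Pi(z)=0\}$.

*Step 1 (Symmetries):* Let $\beta_1,\dots,\beta_r\in\mathcal A^\times$, let $g\in\tau\mathcal A$ have $g_1\ne0$, and let $c>0$. Define
$$\gamma(z,y)\triangleq\big(\beta_1(z_1\circ g),\dots,\beta_r(z_r\circ g),\ c\,\beta_1\cdots\beta_r\,(y\circ g)\big).$$
These maps form a Lie group preserving $U$ and every stratum.

Composition with $g$ is an algebra automorphism. Its matrix is triangular, with diagonal $1,g_1,\dots,g_1^k$. Hence the action on $z$ has absolute Jacobian
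$$J=|g_1|^{r\Delta(k)}\prod_i|\beta_{i,0}|^{k+1}.$$
The map $\gamma$ carries the graph $y=\Pi(z)/(c\epsilon)$ onto the graph $y=\Pi(z)/\epsilon$. Thus $m_\epsilon(\gamma B)=Jm_{c\epsilon}(B)$, and passage to the vague limit gives
$$m(\gamma B)=Jc^\alpha\,m(B).\tag{15}$$

*Step 2 (Null Sets):* The element with $c=2$, and all other parameters trivial, fixes $\{y=0\}$ pointwise. Its multiplier in (15) is $2^\alpha\ne1$. The element with $\beta_i=2$ and $c=1/2$ fixes $\{z_i=0\}$ pointwise, with multiplier $2^{k+1-\alpha}\ne1$. These sets are therefore $m$-null, and the strata $\mathcal S(a,b)$ carry $m$.

Fix a stratum of positive mass. Since $\Pi(z)=0$ there, $\sum_ia_i\ge k+1$. Hence
$$M\triangleq\sum_ia_i+b-k\ge1.$$

*Step 3 (Transitivity):* The subgroup with $g_1=1$ and all $\beta_{i,0}>0$ acts transitively on each component of the stratum. To see this, write a point of the component as
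$$z_i=\pm\tau^{a_i}v_i,\qquad y=\pm\tau^{k-b}v_0,$$
where $v_0,\dots,v_r$ are units with positive constant terms.

Choose $c>0$ so that $cv_1\cdots v_r/v_0$ has constant term one. Let $e$ be its $M$th root given by the binomial series. Put $g=\tau e$ and $\beta_i=v_ie^{-a_i}$. Then
$$\beta_ig^{a_i}=\tau^{a_i}v_i,\qquad c\,\beta_1\cdots\beta_r\,g^{k-b}=c\,v_1\cdots v_r\,e^{-M}\tau^{k-b}=\tau^{k-b}v_0.$$
Thus $\gamma$ maps the base point $(\pm\tau^{a_1},\dots,\pm\tau^{a_r},\pm\tau^{k-b})$ to the given point.

*Step 4 (Identification):* The action on the stratum is triangular. On $z_i$, its diagonal entries are $\beta_{i,0}g_1^j$ for $a_i\le j\le k$. It therefore multiplies the $z_i$-factor of $\omega$ by
$$|\beta_{i,0}|^{k+1-\alpha}\,|g_1|^{\Delta(k)+\Delta(a_i)-\alpha a_i}.$$
Similarly, it multiplies the $y$-factor by
$$|c\,\beta_{1,0}\cdots\beta_{r,0}|^{\alpha}\,|g_1|^{\Delta(b)+\alpha(k-b)}.$$
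Taking the product gives
$$\omega(\gamma B)=Jc^\alpha|g_1|^\Theta\,\omega(B).\tag{16}$$

On the subgroup of Step 3, the multipliers in (15) and (16) agree. By Fact 2, $m$ is a constant multiple of $\omega$ on each component.

The element $\beta_i=-1$ preserves both measures and reverses the signs of $z_i$ and $y$. The constant therefore depends only on the product of the signs, which proves part 1. Comparing (15) and (16) for $g=2\tau$ gives $\Theta=0$, which is part 2.

Finally, $m$ is finite on compact subsets of $U$, including those that meet the boundary of the stratum. Hence $|z_{i,a_i}|^{a_i-\alpha}$ is integrable at zero. When $U=\mathcal A^r\times\mathcal A$, so is $|y_{k-b}|^{\alpha-b-1}$. This proves part 3. ∎

## Appendix C: Proof of Lemma 3

Below, $c$ and $C$ are positive constants independent of $\epsilon$.

*Case 1 (Tolerance):* Let $q=q_r$ and $s=\epsilon^{1/((r+1)q-k)}<1$. The box
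$$P\triangleq\{w\in\mathcal A:|w_j|\le s^{(q-j)_+}\text{ for all }j\}$$
has volume $2^{k+1}s^{\Delta(q)}$. For $z\in P^r$, we have $|z_{i,j}|\le s^{q-j}$ for all $j$. Hence
$$|\Pi(z)_j|\le Cs^{rq-j}=C\epsilon\,s^{k-q-j}.$$
It follows that $\Pi(P^r)$ is covered by at most $Cs^{-\Delta(q)}$ cubes of side $\epsilon$.

Fix $z_1,\dots,z_{r-1}\in P$. One of these cubes has a preimage in $P$, under the linear map $z_r\mapsto\Pi(z)$, of volume at least $cs^{2\Delta(q)}$. Subtract one element of this preimage from all of its elements. The translated set lies in $2P$, and on it $\|\Pi(z)\|_\infty\le\epsilon$.

Integration over $z_1,\dots,z_{r-1}$ gives
$$m_\epsilon\{\|z\|_\infty\le2,\ \|y\|_\infty\le1\}\ge cs^{(r+1)\Delta(q)}=c\epsilon^{\lambda_r}.$$

*Case 2 (Prescribed Distribution):* Let $q=q_r'$. By (6), $rq(q+1)>k(k+1)$. Since $q\le k$, this gives $rq\ge k+1$. We also claim that
$$r\lfloor q/2\rfloor\ge\lfloor k/2\rfloor.\tag{17}$$
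This is clear if $k=1$ or $q$ is even. Otherwise, (7) gives $q\ge3$. Failure of (17) would then imply $k\ge r(q-1)+2$, and hence
$$k(k+1)\ge r(q-1)(q+4)\ge rq(q+1),$$
a contradiction.

The polynomial $1-\tau^{k+1}$ has simple roots and exactly $\lfloor k/2\rfloor$ irreducible real quadratic factors. By (17), the quadratic factors can be distributed among $r$ groups of degree at most $q$. Since $rq\ge k+1$, the linear factors fit in the remaining room. Thus
$$1-\tau^{k+1}=\zeta_1^*\cdots\zeta_r^*,$$
with pairwise coprime real polynomials $\zeta_i^*$ of degree at most $q$.

By partial fractions, every polynomial of degree at most $k$ has the form $\sum_if_i\prod_{l\ne i}\zeta_l^*$ with $\deg f_i\le q$. Hence $\Pi$, restricted to tuples of degree at most $q$, is a submersion at $\zeta^*$. Its value there is $1$.

Put $s=\epsilon^{1/(rq)}$ and parametrize
$$z_i(\tau)=s^q\zeta_i(\tau/s)+\sum_{j>q}w_{i,j}\tau^j,$$
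where $\deg\zeta_i\le q$, $\|\zeta-\zeta^*\|_\infty\le1$, and $|w_{i,j}|\le1$. Then $z$ stays bounded and $dz=s^{r\Delta(q)}d\zeta\,dw$. Moreover, $y=\Pi(z)/\epsilon$ satisfies
$$y(s\tau)=\Pi(\zeta+\widetilde w),\qquad\widetilde w_i=\sum_{j>q}s^{j-q}w_{i,j}\tau^j=O(s).$$

The inverse function theorem with parameters provides $\delta\in(0,1/2)$ with the following property. For all small $\widetilde w$ and every Borel set $V\subset\{v:\|v-1\|_\infty\le\delta\}$, the set of admissible $\zeta$ with $\Pi(\zeta+\widetilde w)\in V$ has volume at least $c\operatorname{vol}V$.

Take $V$ to be the box centered at $1$ with half-sides $\delta s^j$, $0\le j\le k$. Then $\|y-1\|_\infty\le\delta$, so $(z,y)$ lies in a fixed compact set $B\subset\mathcal A^r\times\mathcal A^\times$. Consequently,
$$m_\epsilon(B)\ge cs^{r\Delta(q)+\Delta(k)}=c\epsilon^{\lambda_r'}.\qquad∎$$
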